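\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fh}{\hat{\mathcal F}}
\newcommand{\Hs}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle_k}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Short Convergence Proof for Single-Loop Deep Actor-Critic in
Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single-loop deep actor-critic (SLDAC) algorithm of Wang, Liu and Lin
comes with a theorem that its limit points satisfy the Karush-Kuhn-Tucker
(KKT) conditions, up to an error that vanishes as the critic widens.
However, the known proof is long, and its last step is left to earlier
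papers. In this paper, we prove the theorem as stated, with zero error, from
a few lines of linear algebra. Two of its hypotheses, Bellman closure and
positive definiteness of the temporal-difference matrix, force all policies
that satisfy them to have the same average costs. The theorem therefore
covers only degenerate problems. We then remove both hypotheses and give a
self-contained analysis for a critic of accuracy $\epsilon$. Almost surely,
every limit point satisfying the Slater condition is then a KKT point up to
$O(\epsilon+\sqrt v)$, where $v$ is the asymptotic oscillation of the
objective and the constraint violation. An example shows that accuracy of
the gradient estimates alone cannot remove the second term.
\end{abstract}

\begin{IEEEkeywords}
Constrained reinforcement learning, deep actor-critic, Bellman closure,
almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}

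\subsection{Background}

A constrained Markov decision process (CMDP) asks for a policy that
minimizes one long-run average cost while keeping others within given
budgets. With a neural policy the problem is non-convex, so the usual goal
is a KKT point. Wang, Liu and Lin \cite{WLL} designed SLDAC for this task.
In each iteration, its critic takes one temporal-difference (TD) step, and
its actor takes one step of constrained stochastic successive convex
approximation (CSSCA).

Their main result \cite[Theorem~1]{WLL} says that limit points satisfying
the Slater condition are KKT points up to an error
$\epsilon_{m_Q}=O(m_Q^{-1/6}\sqrt{\log m_Q})$, where $m_Q$ is the width of
the critic. Their argument combines estimates for wide networks, two
auxiliary critic sequences, a finite-time error bound, and a tracking lemma
from \cite{Rus}. For the passage to the KKT conditions, it refers to
\cite{PDD,SCAOPO}. Our proof needs none of these ingredients.

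\subsection{Related Works}

\subsubsection*{Convergence Analysis for CSSCA}
CSSCA was introduced in \cite{CSSCA} and adapted to off-policy learning in
\cite{SCAOPO}. The recent extension of SLDAC in \cite{Fused} still appeals
to the CSSCA argument, and we know of no shorter proof of the theorem of
\cite{WLL}. Our analysis in Section~\ref{sec:general} borrows two ideas. One
is an exact penalty that appears only in the proof, the ghost penalty of
\cite{Ghost}; see also \cite{Idrees} for multiplier bounds in the stochastic
setting. The other is to control a biased gradient method through its
near-critical values, as in \cite{TD,Bolte}.

\subsubsection*{Assumptions and Analysis for the Critic}
Excluding constants from the feature span goes back to \cite{TVR}, and
\cite{ZZM,Xie} analyze linear TD learning without this restriction. It is
also known that Bellman closure of a linear class constrains the model
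itself \cite[Proposition~5.1]{Jin}. Lemma~\ref{lem:flat} comes from putting
these two familiar conditions together, which we have not seen done before.
A degeneracy of similar spirit, for other assumptions in policy
optimization, is shown in \cite{Fisher}. In Section~\ref{sec:general} we
treat TD learning like gradient descent, following \cite{BRS,LO}. We use the
regret bound of \cite{Zink}, which \cite{CG} combined with the near
linearity of wide networks, and the frozen-policy comparison of \cite{ZXL}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A short proof of the full theorem:} Theorem~\ref{thm:main}
gives the conclusion of \cite[Theorem~1]{WLL} under its own hypotheses, with
zero error. The proof is short because it exposes a degeneracy in those
hypotheses.
\item \textbf{An analysis for non-degenerate problems:}
Theorem~\ref{thm:general} dispenses with Bellman closure, positive
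definiteness and the feasible start. Its conclusion is weaker, in two ways
that we explain. It is not used to prove Theorem~\ref{thm:main}.
\end{itemize}

Sections II and III recall the model and the algorithm. Section IV proves
the main theorem, Section V treats non-degenerate problems, and Section VI
concludes.

\section{Preliminaries}

\subsection{Problem Formulation}

Consider a CMDP with states $s\in\mathcal S$, actions $a\in\mathcal A$,
transition kernel $P$, costs $C_0,\dots,C_I$ and budgets $c_1,\dots,c_I$.
Put $z=(s,a)$, $C_0'=C_0$, and $C_i'=C_i-c_i$ for $i\ge1$. A policy
$\pi_\theta$ induces the operator
\[
P_\theta h(z)=\iint h(s',a')\,\pi_\theta(da'|s')\,P(ds'|z).
\]
Its stationary law is $\sigma_\theta$, and $\sigma_\theta(h)$ denotes the
integral of $h$. With $J_i(\theta)=\sigma_\theta(C_i')$, the problem is
\begin{equation}
\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad
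J_i(\theta)\le0,\ i=1,\dots,I.
\end{equation}
We take $\Theta$ to have nonempty interior, working in its affine hull if
necessary. Let $\psi_\theta(z)=\nabla_\theta\log\pi_\theta(a|s)$. The Q
functions and the policy gradient theorem \cite{Sutton} read
\begin{equation}
Q_i^\theta=\sum_{l\ge0}P_\theta^l\bigl(C_i'-J_i(\theta)\bigr),\quad
\nabla J_i(\theta)=\sigma_\theta(Q_i^\theta\psi_\theta).\label{eq:pg}
\end{equation}

\subsection{Neural Network Parameterization}

Each cost has its own critic. We handle the critics separately and omit the
index $i$ from their parameters. A critic is a network
\begin{equation}
f(\omega;z)=\sqrt{m_Q}\,W_L\,\varphi\bigl(W_{L-1}\cdots
\varphi(W_1\mathsf x(z))\cdots\bigr)\label{eq:net}
\end{equation}
with activation $\varphi$, input map $\mathsf x$, and weights
$\omega=(W_1,\dots,W_L)$. We write $f(\omega)$ for $f(\omega;\cdot)$ and
condition on the initialization $\omega_0$ throughout. The set $\Omega$
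consists of the weights whose layers each lie within Frobenius distance
$R_\omega>0$ of their initial values.

\subsection{Important Assumptions on the Problem Structure}

Assumptions 1--3 are those of \cite{WLL}, with the same numbers.

\begin{assumption}[Problem structure]\leavevmode

1) Under each $\pi_\theta$, the law of $s_t$ is within $c_{\rm mix}\rho^t$
of stationarity in total variation, from every initial state, where
$\rho\in(0,1)$.

2) $\mathcal S$ and $\mathcal A$ are compact, and the costs are bounded.

3) Each $\nabla J_i$ is bounded and Lipschitz on $\Theta$.

4) $\Theta$ and $\Omega$ are compact and convex, and the network outputs are
bounded.

5) $\pi_\theta(\cdot|s)$ is Lipschitz in $\theta$ (in total variation,
uniformly in $s$).
\end{assumption}

The letter $K$ denotes constants that may change from line to line and do
not depend on the critic. Constants hidden in $O(\cdot)$ and $o(\cdot)$ as
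time tends to infinity may depend on it.

\section{SLDAC Algorithmic Framework}

We recall the algorithm in the form analyzed in \cite{WLL}, with one new
observation per iteration. The step sizes
$\alpha_t,\beta_t,\eta_t,\gamma_t$ lie in $(0,1]$, and $\Pi$ denotes
Euclidean projection.

\subsection{Sampling and Storage}

At iteration $t$, the agent draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$,
observes $s_{t+1}$, and draws $a'_{t+1}\sim\pi_{\theta_t}(\cdot|s_{t+1})$.
Put $z_t=(s_t,a_t)$ and $z_t'=(s_{t+1},a_{t+1}')$. The last $T_t$
observations are stored, where $T_t\ge1$ is deterministic. Let $\Hs_t$ be
the history just before $a_t$ is drawn.

\subsection{The Critic Module}

Two parameter sequences in $\Omega$ are updated by
\begin{align}
e_t&=f(\omega_{t-1};z_t)-C_i'(z_t)+\hat J_i^{t-1}
-f(\omega_{t-1};z_t'),\nonumber\\
\omega_t&=\Pi_\Omega\bigl(\omega_{t-1}
-\eta_te_t\nabla f(\omega_{t-1};z_t)\bigr),\label{eq:td}\\
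\bar\omega_t&=(1-\gamma_t)\bar\omega_{t-1}+\gamma_t\omega_t.\label{eq:bar}
\end{align}

\subsection{The Actor Module}

The stored observations give the estimates
\begin{align}
\tilde J_i^t&=T_t^{-1}\textstyle\sum_{l=0}^{T_t-1}C_i'(z_{t-l}),
\label{eq:Jt}\\
\tilde g_i^t&=T_t^{-1}\textstyle\sum_{l=0}^{T_t-1}
f(\bar\omega_t;z_{t-l})\,\psi_{\theta_t}(z_{t-l}),\nonumber\\
(\hat J_i^t,\hat g_i^t)&=(1-\alpha_t)(\hat J_i^{t-1},\hat g_i^{t-1})
+\alpha_t(\tilde J_i^t,\tilde g_i^t).\label{eq:hat}
\end{align}
These define the surrogate functions
\[
\bar J_i^t(x)=\hat J_i^t+(\hat g_i^t)^\top(x-\theta_t)
+\zeta_i\|x-\theta_t\|^2,\quad\zeta_i>0.
\]
The point $\bar\theta_t$ minimizes $\bar J_0^t$ over $\Theta$ subject to
$\bar J_i^t\le0$ for $i\ge1$. If these constraints cannot be met, it
minimizes $\max_{i\ge1}\bar J_i^t$ instead. Finally,
\[
\theta_{t+1}=(1-\beta_t)\theta_t+\beta_t\bar\theta_t.
\]

\section{Convergence Analysis}

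\subsection{Key Assumptions on Step Sizes}

\begin{assumption}[Step sizes]
The four sequences are deterministic and non-increasing, and tend to zero.
Moreover:

1) $1/\alpha_t=O(t^\kappa)$ for some $\kappa\in(0,1)$, and $\alpha_t/t$ and
$\alpha_t^2$ are summable.

2) $\sum_t\beta_t=\infty$, $\beta_t=o(\alpha_t)$, and $\beta_t^2$ and
$\alpha_t\beta_t\log t$ are summable.

3) $\sum_t\eta_t=\sum_t\gamma_t=\infty$.

4) With $n_t=\lceil t-t^{0.43}\rceil$, the following are summable:
\begin{gather*}
\alpha_t(1-\gamma_t)^{t^{0.215}}\gamma_{n_t}^{-1/2},\qquad
\alpha_t(\gamma_{n_t}/\eta_{n_t})^{1/2},\\
\alpha_t(\gamma_{n_t}\eta_{n_t})^{1/2}t^{0.215},\quad
\alpha_t\eta_{n_t}t^{-0.57},\quad
\alpha_t\eta_{n_t}\beta_{n_t}t^{0.86}.
\end{gather*}
\end{assumption}

Of these conditions, Theorem~\ref{thm:main} uses only $\beta_t\downarrow0$.

\subsection{Assumptions on the Critic Module}

\begin{definition}[Linearized critic]
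Let $\phi(z)=\nabla f(\omega_0;z)$ and
\begin{gather*}
\hat f(\omega)=f(\omega_0)+\phi^\top(\omega-\omega_0),\quad
\Fh=\{\hat f(\omega):\omega\in\Omega\},\\
A_\theta=\E\bigl[\phi(z)(\phi(z)-\phi(z'))^\top\bigr],
\end{gather*}
where $(z,z')$ is a transition under $\pi_\theta$. The Bellman operator of
$\pi_\theta$ with centering constant $b$ is
$\mathcal Th=P_\theta h+C_i'-b$.
\end{definition}

\begin{assumption}[Critic]
For each cost $i$ and each policy $\theta$, with its centering constant $b$:

1) $u^\top A_\theta u\ge\varsigma\|u\|^2/2$ for all $u$, where
$\varsigma>0$.

2) $\mathcal T\Fh\subseteq\Fh$, and some $h\in\Fh$ satisfies
$h=\mathcal Th=\sum_{l\ge0}P_\theta^l(C_i'-b)$.
\end{assumption}

In \cite{WLL} these conditions are written with $\theta=\theta_t$ and
$b=\hat J_i^t$, and $\theta_t$ is said to range over $\Theta$. There are
thus two readings, and we cover both. In the \emph{uniform} reading, they
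hold at every $\theta\in\Theta$, for some $b$. In the \emph{pathwise}
reading, they hold almost surely at every pair $(\theta_t,\hat J_i^t)$ that
the algorithm produces.

\begin{lemma}[Equality of the average costs]\label{lem:flat}
Suppose Assumption~1 holds. If $(\theta,b)$ and $(\theta',b')$ both satisfy
the conditions of Assumption~3 for cost $i$, then
\[
b=J_i(\theta)=J_i(\theta')=b'.
\]
\end{lemma}

\begin{IEEEproof}
The terms of the series in Assumption 3-2) tend to $J_i(\theta)-b$. Hence
$b=J_i(\theta)$, and likewise $b'=J_i(\theta')$.

Let $V$ be the linear space of all functions $\phi^\top u$. The network
\eqref{eq:net} is linear in its last layer, so $h_0:=f(\omega_0)$ equals
$\phi^\top u_0$, where $u_0$ is $\omega_0$ with all other layers set to
zero. Thus $\Fh\subseteq V$, and
$(1+c)h_0=\hat f(\omega_0+cu_0)\in\Fh$ for small $c>0$. By closure,
\[
c\,(C_i'-b)=(1+c)\,\mathcal Th_0-\mathcal T\bigl((1+c)h_0\bigr)\in V.
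\]
In the same way $C_i'-b'\in V$. Subtracting, we find $u$ such that
$\phi^\top u$ is the constant function $b-b'$. Then
$(\phi(z)-\phi(z'))^\top u=0$, so $A_\theta u=0$. Assumption 3-1) gives
$u=0$, and therefore $b=b'$.
\end{IEEEproof}

\subsection{Convergence of the Actor Module}

Theorem~1 of \cite{WLL} supposes Assumptions 1--3, a feasible $\theta_0$,
$T_t=O(\log t)$ and a small $\beta_0$. It asserts that, almost surely, each
limit point $\theta^*$ satisfying the Slater condition has multipliers
$\lambda_i\ge0$ with
\begin{equation}
\begin{gathered}
\bigl\|\nabla J_0(\theta^*)+\textstyle\sum_{i\ge1}\lambda_i
\nabla J_i(\theta^*)\bigr\|\le\epsilon_{m_Q},\\
J_i(\theta^*)\le\epsilon_{m_Q},\quad
\lambda_iJ_i(\theta^*)\le\epsilon_{m_Q},\quad i\ge1.
\end{gathered}\label{eq:kkt}
\end{equation}
The next theorem contains that statement.

\begin{theorem}[Global convergence of SLDAC]\label{thm:main}
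Suppose Assumptions 1--3 hold and $\theta_0$ is feasible. Almost surely,
every limit point $\theta^*$ of $\{\theta_t\}$ satisfies \eqref{eq:kkt} with
$\lambda=0$ and with $0$ in place of $\epsilon_{m_Q}$.
\end{theorem}

\begin{IEEEproof}
In the uniform reading, Lemma~\ref{lem:flat} shows that each $J_i$ is
constant on $\Theta$. Hence $\nabla J_0(\theta^*)=0$, and
$J_i(\theta^*)=J_i(\theta_0)\le0$ for $i\ge1$. This is the claim.
Appendix~\ref{app:path} derives the same two facts from
Lemma~\ref{lem:flat} in the pathwise reading.
\end{IEEEproof}

\begin{remark}[Source of the degeneracy]
The feature span must contain the constants in order to hold the centered
costs of two policies with different averages. Positive definiteness forbids
exactly this. Assumption~3 therefore holds only when none of the policies it
concerns is better than another.
\end{remark}

\section{Convergence Analysis without Assumption 3}\label{sec:general}

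We now allow the costs to depend on the policy. We bound the critic error
first, then the error of the surrogate functions, and then the KKT residual.

\subsection{Key Assumptions}

\begin{assumption}[Critic of accuracy $\epsilon$]\leavevmode

1) Uniformly in $z$, the score $\psi_\theta$ is bounded and Lipschitz in
$\theta$, $f$ is Lipschitz in $\omega\in\Omega$, and $\nabla f$ is bounded
on $\Omega$.

2) For all $\omega,\omega'\in\Omega$,
\[
\|f(\omega')-f(\omega)-\nabla f(\omega)^\top(\omega'-\omega)\|_\infty
\le\epsilon.
\]

3) For each $\theta$ and $i$, some $w\in\Omega$ has
$\|f(w)-Q_i^\theta\|_\infty\le\epsilon$.
\end{assumption}

Regularity of the kind in 1) is also invoked in \cite{WLL}. Condition 3)
follows from 2) if $Q_i^\theta\in\Fh$, and it also allows approximation
error. The width enters through 2). For ReLU networks of fixed depth with He
initialization and $R_\omega\asymp m_Q^{-1/2}$, \cite[Lemma~4.1]{CG} bounds
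the error in 2) by $O(m_Q^{-1/6}\sqrt{\log m_Q})$ on any fixed finite set of
unit inputs, with high probability. A linearization bound of this order is
used for all inputs in \cite{WLL}. We do not rely on either estimate, since
our results hold for any $\epsilon\ge0$.

For the rest of this section, Assumptions 1, 2 and 4 hold and
$T_t=O(\log t)$.

\subsection{Convergence of the Critic Module}

Cut time into the blocks $B_k=\{k^2,\dots,(k+1)^2-1\}$, and let $\av{\cdot}$
be the average over $t\in B_k$. A block is short for the actor and long for
the critic. Within $B_k$, write $\vartheta=\theta_{k^2}$ and
$\sigma=\sigma_\vartheta$, and let $\|\cdot\|_\sigma$ be the norm of
$L^2(\sigma)$. The error of the critic and its Bellman residual are
\[
h_t=f(\omega_{t-1})-Q_i^\vartheta,\qquad r_t=h_t-P_\vartheta h_t.
\]

\begin{lemma}[Bellman residual of the critic]\label{lem:critic}
Almost surely, $\limsup_k\av{\|r_t\|_\sigma}\le4\epsilon$.
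\end{lemma}

\subsection{Consistency of Surrogate Functions}

The policy gradient ignores additive constants in the Q function, so the
Bellman residual is enough to control it. No convergence of the critic
parameters is needed.

\begin{lemma}[Asymptotic consistency]\label{lem:cons}
Almost surely, for all $i$,
\[
\hat J_i^t-J_i(\theta_t)\to0,\quad
\limsup_t\|\hat g_i^t-\nabla J_i(\theta_t)\|\le K\epsilon.
\]
\end{lemma}

Lemmas \ref{lem:critic} and \ref{lem:cons} are proved in
Appendix~\ref{app:cons}.

\subsection{Convergence of the Actor Module}

Define the exact surrogates and their Slater margin by
\begin{align*}
S_i(x;\theta)&=J_i(\theta)+\nabla J_i(\theta)^\top(x-\theta)
+\zeta_i\|x-\theta\|^2,\\
\mu(\theta)&=-\min_{x\in\Theta}\max_{i\ge1}S_i(x;\theta).
\end{align*}
The Slater condition at $\theta$ means that $\mu(\theta)>0$.

\begin{definition}[Approximate KKT point]
A point $\theta\in\Theta$ is $\delta$-KKT if there is $\lambda\ge0$ such
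that, with $p=\nabla J_0(\theta)+\sum_{i\ge1}\lambda_i\nabla J_i(\theta)$,
\begin{gather*}
\|\theta-\Pi_\Theta(\theta-p)\|\le\delta,\\
J_i(\theta)\le\delta^2,\quad|\lambda_iJ_i(\theta)|\le\delta^2,\quad i\ge1.
\end{gather*}
Let $\nu(\delta)$ be the supremum of the lengths of intervals covered by the
sets $[J_0(\theta)-\delta^2,J_0(\theta)+\delta^2]$, as $\theta$ ranges over
the $\delta$-KKT points.
\end{definition}

Write $x^+=\max(x,0)$, $\osc x_t=\limsup x_t-\liminf x_t$, and
\[
v=\osc J_0(\theta_t)+\osc\textstyle\sum_{i\ge1}J_i(\theta_t)^+.
\]

\begin{theorem}[Convergence without Assumption 3]\label{thm:general}
Suppose Assumptions 1, 2 and 4 hold and $T_t=O(\log t)$. For each $\mu_0>0$
there is a constant $K$, independent of the critic, such that the following
hold almost surely from any $\theta_0\in\Theta$.

1) Every limit point with $\mu(\theta^*)\ge\mu_0$ is
$K(\epsilon+\sqrt v)$-KKT.

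2) If all limit points have margin at least $\mu_0$, then at least one is
$K\epsilon$-KKT, and all are $K(\epsilon+\sqrt{\nu(K\epsilon)})$-KKT.
\end{theorem}

The proof is in Appendix~\ref{app:actor}. The error in 1) is $O(\epsilon)$
whenever the costs $J_i(\theta_t)$ converge. The error in 2) is
$O(\epsilon)$ whenever the objective values of $\delta$-KKT points lie
within $O(\delta^2)$ of a fixed finite set.

This conclusion is weaker than \eqref{eq:kkt} in two ways. First, it
contains a projection. This is needed because a minimizer on the boundary of
$\Theta$ can have nonzero gradient, and it has no effect at distance more
than $\delta$ from the boundary. Second, the error has an extra term, which
Lemma~\ref{lem:cons} alone cannot remove.

\begin{example}
Let $\Theta\subset\mathbb R^2$ be the disc of radius $3$ about the origin,
with no constraints, $\zeta_0=1/2$ and $0<\epsilon\le1/4$. Define a
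$2\pi$-periodic function $q$ by $q(0)=0$ and
\[
q'(u)=\epsilon/(2\pi)-(\sqrt\epsilon-|u|)^+,\quad|u|\le\pi.
\]
Let $J_0$ be $q$ of the polar angle, times a fixed smooth radial cutoff that
is $0$ near the origin and $1$ near the unit circle. Then $\nabla J_0$ is
bounded and Lipschitz uniformly in $\epsilon$.

Let $x(\cdot)$ travel around the unit circle with angular velocity
$\epsilon-q'\in[\epsilon/2,1]$, so that
$\|\dot x+\nabla J_0(x)\|=\epsilon$. The points
$\theta_t=x(\sum_{l<t}\beta_l)$ obey the actor update with
$\hat g_0^t=(\theta_t-\theta_{t+1})/\beta_t$, and
$\|\hat g_0^t-\nabla J_0(\theta_t)\|\to\epsilon$. Here $v\le\epsilon$, while
$\|\nabla J_0\|\ge\sqrt\epsilon/2$ at the limit point $(1,0)$.
\end{example}

The gradient errors in this example are prescribed. We leave open whether a
TD critic can produce them.

\section{Conclusion}

The convergence theorem for SLDAC holds as stated, with zero error, because
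its hypotheses on the critic force the average costs to be constant. Without
those hypotheses, a regret bound for the critic and a penalty function for
the actor still give an almost sure KKT guarantee. Its error depends on the
accuracy of the critic and on the oscillation of the costs.

\appendices

\section{The Pathwise Reading of Theorem~\ref{thm:main}}\label{app:path}

For every history $\Hs_n$, every $\vartheta\in\Theta$ and every $j\ge1$,
\begin{multline}
d_{TV}\bigl(\mathrm{Law}(z_{n+j}|\Hs_n),\sigma_\vartheta\bigr)\\
\le K\bigl(\rho^j+j\|\theta_n-\vartheta\|+j^2\beta_n\bigr).\label{eq:mix}
\end{multline}
Indeed, couple the trajectory with the chain that starts at $s_n$ and always
uses $\pi_\vartheta$. While the two agree, their actions at time $n+l$
differ with probability at most $K(\|\theta_n-\vartheta\|+l\beta_n)$. Sum
over $0\le l\le j$ and apply Assumption 1-1).

In the pathwise reading, Lemma~\ref{lem:flat} gives
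$\hat J_i^t=J_i(\theta_t)=J_i(\theta_0)$ for all $t$, almost surely. By
continuity, $J_i(\theta^*)=J_i(\theta_0)\le0$ for $i\ge1$.

By \eqref{eq:hat}, we also have $\tilde J_0^t=J_0(\theta_0)$ for $t\ge1$.
Induction in \eqref{eq:Jt} then shows that every $C_0(z_t)$ is determined by
$\Hs_1$. So the conditional variance of $C_0(z_{n+j})$ given $\Hs_n$ is zero
for $n\ge1$. In \eqref{eq:mix}, take $\vartheta=\theta^*$, let $n\to\infty$
along a subsequence with $\theta_n\to\theta^*$, and then let $j\to\infty$.
It follows that $C_0$ has zero variance under $\sigma_{\theta^*}$. By
stationarity, every term of the series for $Q_0^{\theta^*}$ vanishes
$\sigma_{\theta^*}$-almost everywhere. Hence $\nabla J_0(\theta^*)=0$ by
\eqref{eq:pg}.\hfill$\blacksquare$

\section{Technical Bounds about Block Averages}

The remaining appendices concern only Section~\ref{sec:general}.
Assumption~2 implies that, for large $t$,
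\begin{equation}
\alpha_t=o(t^{-1/2}),\qquad
t^{-0.43}\le\eta_t,\gamma_t\le t^{2\kappa-2}.\label{eq:scales}
\end{equation}
Indeed, a non-increasing summable sequence is $o(1/t)$, which settles
$\alpha_t$. If $\gamma_n<n^{-0.43}$, the terms with $2n\le t\le3n$ of the
first sequence in Assumption 2-4) are at least a constant times $\alpha_t$.
Their sum is then at least a constant times $n^{1-\kappa}$, which is
impossible for large $n$. Given this bound on $\gamma_t$, the same argument
with the second sequence excludes $\eta_n<n^{-0.43}$. The second and third
sequences now dominate $\alpha_t\gamma_t^{1/2}$ and $\alpha_t\eta_t^{1/2}$,
respectively. Both are therefore $o(1/t)$, which gives the upper bounds.

In particular,
$\max_{t\in B_k}\|\theta_t-\vartheta\|=O(k\beta_{k^2})=o(1)$.

We use the Azuma-Hoeffding inequality: an average of $n$ martingale
differences bounded by $D$ exceeds $x$ in absolute value with probability at
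most $2\exp(-nx^2/(2D^2))$. Vectors are handled coordinatewise.

\begin{lemma}[Averaging the samples]\label{lem:avg}
Let $H(\theta,\omega;z)$ be bounded, measurable, and uniformly Lipschitz in
$\omega$. Let $x_t$ be $\omega_{t-1}$ or $\bar\omega_t$, and put
$H_t=H(\vartheta,x_t;\cdot)$. For deterministic $1\le N_t=O(\log t)$, almost
surely
\[
\Bigl\langle N_t^{-1}\textstyle\sum_{l=0}^{N_t-1}H_t(z_{t-l})
-\sigma(H_t)\Bigr\rangle_k\to0.
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau=\lceil\log^2k\rceil$. Discard the first $\tau$ indices of $B_k$
and replace $x_t$ by $x_{t-\tau-1}$. By \eqref{eq:scales}, this changes the
average by $o(1)$. Call the new summands $\xi_t$.

Both $\vartheta$ and $x_{t-\tau-1}$ are determined by $\Hs_{t-\tau}$. Fix
$j$. For large $k$ we have $n:=t-l-j\ge t-\tau$ for all $l<N_t$. Then
\eqref{eq:mix} and the tower property give
$\E[\xi_t|\Hs_{t-\tau}]=O(\rho^j)+o(1)$, uniformly in $t$. Since $j$ is
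arbitrary, these conditional means are $o(1)$.

Along each residue class modulo $\tau+1$, the variables
$\xi_t-\E[\xi_t|\Hs_{t-\tau}]$ are bounded martingale differences. For large
$k$ there are at least $k/\tau$ of them. The probability that some class has
average larger than a fixed $x>0$ in absolute value is thus
$O(\tau e^{-cx^2k/\tau})$ for some $c>0$. This is summable in $k$, and the
Borel-Cantelli lemma finishes the proof.
\end{IEEEproof}

\begin{lemma}[From blocks to iterates]\label{lem:smooth}
Let $y_t=(1-\alpha_t)y_{t-1}+\alpha_tu_t$ with $u_t$ bounded, and let $F$ be
Lipschitz on $\Theta$. If $\limsup_k\|\av{u_t}-F(\vartheta)\|\le c$, then
$\limsup_t\|y_t-F(\theta_t)\|\le c$.
\end{lemma}

\begin{IEEEproof}
Put $\bar\alpha_k=(2k+1)\alpha_{k^2}$, so that $\bar\alpha_k\to0$ and
$\sum_k\bar\alpha_k=\infty$. Across $B_k$, $y_t$ moves by $O(\bar\alpha_k)$
and $F(\theta_t)$ by $o(\bar\alpha_k)$. Let $D$ bound $\|u_t-y_{t-1}\|$. In
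the increment $\sum_{t\in B_k}\alpha_t(u_t-y_{t-1})$, replacing $\alpha_t$
by $\alpha_{k^2}$ costs at most
\[
D(2k+1)(\alpha_{k^2}-\alpha_{(k+1)^2})
=D(\bar\alpha_k-\bar\alpha_{k+1})+o(\bar\alpha_k).
\]
Replacing $y_{t-1}$ by $y_{k^2-1}$ then costs $O(\bar\alpha_k^2)$. Hence
$Y_k=\|y_{k^2-1}-F(\theta_{k^2})\|+D\bar\alpha_k$ satisfies
\[
Y_{k+1}\le(1-\bar\alpha_k)Y_k+\bar\alpha_k(c+o(1)).
\]
So $\limsup_kY_k\le c$, and the claim follows.
\end{IEEEproof}

\section{Proof of Lemmas \ref{lem:critic} and \ref{lem:cons}}
\label{app:cons}

\paragraph*{Step 1 (function values)}
Lemma~\ref{lem:avg} with $H=C_i'$ and $N_t=T_t$, followed by
Lemma~\ref{lem:smooth}, gives $\hat J_i^t-J_i(\theta_t)\to0$.

\paragraph*{Step 2 (Bellman residual)}
Take $w$ from Assumption 4-3) for the policy $\vartheta$, and put
$D_t=\nabla f(\omega_{t-1};z_t)^\top(\omega_{t-1}-w)$. Assumption~4 gives
$|D_t-h_t(z_t)|\le2\epsilon$. Since the projection in \eqref{eq:td} is
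non-expansive,
\[
e_tD_t\le\frac{\|\omega_{t-1}-w\|^2-\|\omega_t-w\|^2}{2\eta_t}+O(\eta_t).
\]
Summing by parts and using \eqref{eq:scales}, we obtain
\begin{equation}
\av{e_tD_t}\le O\bigl(1/(k\eta_{(k+1)^2})+\eta_{k^2}\bigr)=o(1).
\label{eq:regret}
\end{equation}
By \eqref{eq:pg},
$Q_i^\vartheta-P_\vartheta Q_i^\vartheta=C_i'-J_i(\vartheta)$. Step~1 and
Assumption 1-5) therefore give, uniformly on $B_k$,
\[
e_t=r_t(z_t)+o(1)
+\bigl[P_{\theta_t}f(\omega_{t-1})(z_t)-f(\omega_{t-1};z_t')\bigr].
\]
The bracket has mean zero given $(\Hs_t,a_t)$. Also, $D_t$ is affine in $w$,
with bounded coefficients determined by $(\Hs_t,a_t)$. Apply
Azuma-Hoeffding and Borel-Cantelli to the product of the bracket with each
coefficient. This shows that the bracket contributes $o(1)$ to
\eqref{eq:regret}, uniformly in $w\in\Omega$. Thus
\[
\av{(r_th_t-2\epsilon|r_t|)(z_t)}\le o(1).
\]
By Lemma~\ref{lem:avg} with $N_t=1$, evaluation at $z_t$ can be replaced by
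integration against $\sigma$. Jensen's inequality and stationarity give
$\|P_\vartheta h_t\|_\sigma\le\|h_t\|_\sigma$, so
\[
2\sigma(r_th_t)=\|r_t\|_\sigma^2+\|h_t\|_\sigma^2
-\|P_\vartheta h_t\|_\sigma^2\ge\|r_t\|_\sigma^2.
\]
Consequently
$\av{\|r_t\|_\sigma}^2\le4\epsilon\av{\|r_t\|_\sigma}+o(1)$, which proves
Lemma~\ref{lem:critic}.

\paragraph*{Step 3 (gradients)}
We have $\sigma(r_t)=0$ and
$h_t-\sigma(h_t)=\sum_{j\ge0}P_\vartheta^jr_t$. Apply the Cauchy-Schwarz
inequality with the measure $|P_\vartheta^j(z,\cdot)-\sigma|$, whose mass is
at most $K\rho^j$, to get
\[
|P_\vartheta^jr_t(z)|^2\le
K\rho^j\bigl(P_\vartheta^j(r_t^2)(z)+\sigma(r_t^2)\bigr).
\]
Integration gives $\|P_\vartheta^jr_t\|_\sigma\le K\rho^{j/2}\|r_t\|_\sigma$.
Since the score is bounded and has mean zero, summing over $j$ yields
\begin{equation}
\|\sigma(h_t\psi_\vartheta)\|\le K\|r_t\|_\sigma.\label{eq:poincare}
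\end{equation}

By \eqref{eq:bar},
$\omega_t-\bar\omega_{t-1}=(\bar\omega_t-\bar\omega_{t-1})/\gamma_t$.
Summation by parts bounds the sum of these vectors over $B_k$ by
$O(1/\gamma_{(k+1)^2})=o(k)$. Hence $\av{\bar\omega_t-\omega_{t-1}}\to0$.
Since $f$ is within $\epsilon$ of the affine map $\hat f$,
\[
\|\av{f(\bar\omega_t)-f(\omega_{t-1})}\|_\infty\le2\epsilon+o(1).
\]
Replace $\psi_{\theta_t}$ by $\psi_\vartheta$ in $\tilde g_i^t$, at a cost
of $o(1)$. Lemma~\ref{lem:avg} then gives
$\av{\tilde g_i^t}=\av{\sigma(f(\bar\omega_t)\psi_\vartheta)}+o(1)$.
Together with \eqref{eq:pg} and \eqref{eq:poincare}, these bounds show that
\[
\|\av{\tilde g_i^t}-\nabla J_i(\vartheta)\|
\le K\av{\|r_t\|_\sigma}+K\epsilon+o(1).
\]
Lemmas \ref{lem:critic} and \ref{lem:smooth} complete the
proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:general}}\label{app:actor}

Fix a sample path on which Lemma~\ref{lem:cons} holds. Uniformly in
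$x\in\Theta$,
\begin{equation}
|\bar J_i^t(x)-S_i(x;\theta_t)|\le K\epsilon\|x-\theta_t\|+o(1).
\label{eq:model}
\end{equation}
We may assume that $K\epsilon\operatorname{diam}\Theta\le\mu_0/8$ for this
$K$. Otherwise $\epsilon$ is bounded below, and every point is
$K\epsilon$-KKT with $\lambda=0$ and a larger $K$.

Let $U=\{\theta:\mu(\theta)\ge\mu_0/2\}$. For $\theta\in U$, consider the
exact subproblem of minimizing $S_0(\cdot;\theta)$ over $\Theta$ subject to
$S_i(\cdot;\theta)\le0$, $i\ge1$. It has a point at which all constraints
are at most $-\mu_0/4$. By \eqref{eq:model}, so does the actor's subproblem
when $\theta_t\in U$ and $t$ is large. Both convex problems therefore have
Lagrange multipliers. Evaluating the Lagrangian at that point bounds their
sum by $4/\mu_0$ times the range of the objective. Choose a constant
$\Lambda$ such that this bound is at most $\Lambda-1$. The solution of
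either subproblem then also minimizes, over $\Theta$, its objective plus
$\Lambda$ times the sum of its constraint violations. Define
\begin{gather*}
S(x;\theta)=S_0(x;\theta)+\Lambda\textstyle\sum_{i\ge1}S_i(x;\theta)^+,\\
\Phi(\theta)=S(\theta;\theta),\quad
M(\theta)=\min_{x\in\Theta}S(x;\theta),\quad G=\Phi-M.
\end{gather*}
The functions $\Phi$, $M$, $G$ and $\mu$ are bounded and Lipschitz. A
subscript $t$ denotes evaluation at $\theta_t$.

\paragraph*{Step 1 (each $\theta\in U$ is $K\sqrt{G(\theta)}$-KKT)}
Let $\lambda$ be a multiplier of the exact subproblem, let $p$ be as in
Definition~2, and put $\zeta=\zeta_0+\sum_{i\ge1}\lambda_i\zeta_i$. Since
$M(\theta)$ is the minimum of the Lagrangian,
\begin{align*}
G(\theta)={}&\textstyle\sum_{i\ge1}
\bigl(\Lambda J_i(\theta)^+-\lambda_iJ_i(\theta)\bigr)\\
&+\max_{x\in\Theta}\bigl\{p^\top(\theta-x)-\zeta\|x-\theta\|^2\bigr\}.
\end{align*}
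Every term is non-negative. As $\lambda_i\le\Lambda-1$, we get
$J_i(\theta)\le G(\theta)$ and
$|\lambda_iJ_i(\theta)|\le\Lambda G(\theta)$. The vector
$d=\Pi_\Theta(\theta-p)-\theta$ satisfies $-p^\top d\ge\|d\|^2$. Taking
$x=\theta+d/(1+2\zeta)$ gives $\|d\|^2\le(2+4\zeta)G(\theta)$.

\paragraph*{Step 2 (descent)}
Let $\theta_t\in U$ with $t$ large. Let $y$ minimize $S(\cdot;\theta_t)$,
and put $E=S(\bar\theta_t;\theta_t)-M_t$. Strong convexity gives
\[
\zeta_0\|y-\theta_t\|^2\le G_t,\qquad\zeta_0\|\bar\theta_t-y\|^2\le E.
\]
Since $\bar\theta_t$ minimizes the estimated penalty function,
\eqref{eq:model} gives $E\le K\epsilon(\sqrt E+\sqrt{G_t})+o(1)$. By Young's
inequality, $E\le(G_t+K_1\epsilon^2)/4+o(1)$ for a constant $K_1$.

Fix $g>K_1\epsilon^2$, and call $t$ \emph{active} if $\theta_t\in U$ and
$G_t\ge g$. For large active $t$ we have $E\le G_t/2$, so
$\|\theta_{t+1}-\theta_t\|\le K\beta_t\sqrt{G_t}$. Smoothness of the $J_i$
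and convexity of $S(\cdot;\theta_t)$ yield
\begin{align}
\Phi_{t+1}&\le S(\theta_{t+1};\theta_t)+K\beta_t^2\nonumber\\
&\le\Phi_t-\beta_t(G_t-E)+K\beta_t^2\le\Phi_t-\beta_tG_t/4.
\label{eq:descent}
\end{align}
Since $\nabla J_i$ is Lipschitz, for any $\theta,\theta'\in\Theta$,
\[
|S_i(y;\theta')-S_i(y;\theta)|
\le K\|\theta'-\theta\|\bigl(\|y-\theta\|+\|\theta'-\theta\|\bigr).
\]
Thus $M_{t+1}-M_t\le S(y;\theta_{t+1})-S(y;\theta_t)\le K\beta_tG_t$.
Combining these bounds with \eqref{eq:descent}, for large active $t$,
\begin{equation}
\begin{aligned}
G_t-G_{t+1}&\le K(\Phi_t-\Phi_{t+1}),\\
\sqrt g\,\|\theta_{t+1}-\theta_t\|&\le K(\Phi_t-\Phi_{t+1}).
\end{aligned}\label{eq:pay}
\end{equation}
Since $\sum_t\beta_t=\infty$ and $\Phi$ is bounded, \eqref{eq:descent} also
shows that infinitely many times are inactive.

\paragraph*{Step 3 (part 1)}
Let $\theta^*$ be a limit point with $\mu(\theta^*)\ge\mu_0$. We claim that
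\begin{equation}
G(\theta^*)\le K(\epsilon^2+\osc\Phi_t).\label{eq:gap}
\end{equation}
We may suppose that $g:=G(\theta^*)/2>K_1\epsilon^2$. Take a large $t$ with
$G_t\ge3g/2$ and $\mu(\theta_t)\ge3\mu_0/4$, and let $t'$ be the next
inactive time. Sum \eqref{eq:pay} from $t$ to $t'-1$. If $G_{t'}<g$, the
first inequality gives $g\le K(\Phi_t-\Phi_{t'})$. Otherwise
$\theta_{t'}\notin U$, so $\|\theta_{t'}-\theta_t\|\ge1/K$, and the second
gives $\sqrt g\le K(\Phi_t-\Phi_{t'})$. Since $G$ is bounded,
$g\le K(\Phi_t-\Phi_{t'})$ in both cases. Letting $t\to\infty$ proves
\eqref{eq:gap}. Part~1 follows from Step~1, because
$\osc\Phi_t\le\Lambda v$.

\paragraph*{Step 4 (part 2)}
Now $\theta_t\in U$ for all large $t$. Inactive times recur for every
$g>K_1\epsilon^2$, so some limit point has $G\le K_1\epsilon^2$. By Step~1,
it is $K\epsilon$-KKT.

Next, let $\liminf\Phi_t<\ell<\limsup\Phi_t$. Then
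$\Phi_t\le\ell<\Phi_{t+1}$ infinitely often. By \eqref{eq:descent}, these
times are eventually inactive for every $g>K_1\epsilon^2$. As
$\Phi_{t+1}-\Phi_t\to0$, they yield a limit point $\theta$ with
$\Phi(\theta)=\ell$ and $G(\theta)\le K_1\epsilon^2$. By Step~1, this point
is $K\epsilon$-KKT and $|J_0(\theta)-\ell|\le(K\epsilon)^2$. Hence
$\osc\Phi_t\le\nu(K\epsilon)$, and \eqref{eq:gap} and Step~1 complete the
proof.\hfill$\blacksquare$

\end{document}
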